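# Speeding up Dynamic Programming for RNA Loops Whose Energy Depends on Several Counts

Claude

*Autonomous unpublished manuscript*

**Abstract:**

We study RNA secondary structure when the energy of a loop is a nonlinear function of a fixed number $c$ of counts, such as its numbers of unpaired bases and of branches. The standard dynamic program takes time $O(n^{c+3})$. We give randomized algorithms in which the cost of the counts is added to the cost of folding instead of multiplying it. For arbitrary energy functions, we approximate the partition function to relative error $\varepsilon$ in $\tilde O(n^\omega+n^c)$ exact arithmetic operations, where $\omega$ is the matrix multiplication exponent and the hidden factor is polylogarithmic in $n/\varepsilon$. If the energy is jointly concave in all but $a$ of the counts, we find the exact minimum energy, with high probability, in time $\tilde O(n^3+n^{c+a})$. For the polymer model of Aalberts and Nandagopal this reduces the folding time from $O(n^5)$ to $\tilde O(n^3)$. The term $n^c$ is necessary. Concavity cannot be replaced by convexity unless min-plus convolution of length $N$ can be computed in time $\tilde O(N^{3/2})$.

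## Introduction

Eppstein, Galil and Giancarlo [6] studied the recurrence

$$C[p,q]=\min_{p<p'<q'<q} G[p',q']+g((p'-p)+(q-q')), \tag{1}$$

which describes RNA structures without multiple loops. They solved it in time $O(n^2\log^2 n)$ for convex or concave $g$, and Larmore and Schieber [10] later removed the logarithmic factors. For multiple loops, [6] records a gap: time $O(n^3)$ if the loop energy is linear, and $O(n^4)$ if it is a general function of loop size [19].

The gap is wider for energies derived from polymer theory, because unpaired bases and branches contribute segments of different lengths to a loop. In the model of Aalberts and Nandagopal [1], a loop with $u$ unpaired bases and $b$ helices has energy

$$c_0+c_1\ln\left((u+b)^{6/5}+\kappa\, b^{6/5}\right), \tag{2}$$

where $c_1>0$ and $\kappa$ is a little less than 6. Ward, Datta, Wise and Mathews [18] gave an $O(n^5)$ folding algorithm for this model, and we know of no faster one. Every further count, such as the number of unpaired adenines, costs the standard method another factor of $n$.

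We examine a recurrence that includes all these cases. Take nodes $1,\dots,n$, and fix constants $c$ and $K$. Each pair $i<j$ is an edge, with a weight $D[i,j]$ and a given *count vector* $v(i,j)\in\{0,\dots,K\}^c$. A *path* $\pi$ is an increasing sequence of one or more nodes, and $v(\pi)$ is the sum of the count vectors of its edges. We want

$$E[i,j]=\min_{\pi:\,i\to j}\Big(g(v(\pi))+\sum_{e\in\pi}D[e]\Big) \tag{3}$$

for all $i\le j$. The weight $D[i,j]$, which may be $+\infty$, is computed in constant time from values $E[i',j']$ with $i<i'\le j'<j$. In the application, a path is a loop and a long edge is a branch, whose energy depends on the loops inside it.

The partition function [11] leads to the companion recurrence

$$Z[i,j]=\sum_{\pi:\,i\to j} g(v(\pi))\prod_{e\in\pi}D[e]. \tag{4}$$

Here $g\ge0$, and $D[i,j]$ is a nonnegative constant plus a nonnegative linear combination of $O(1)$ values $Z[i',j']$ with $i<i'\le j'<j$. In both recurrences we allow a constant number of functions $g$, each with its own output array.

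We approximate recurrence 4 in $\tilde O(n^\omega+n^c)$ operations for every $g$. Thus with two counts an arbitrary energy function has the same exponent $\omega$ that is known for a linear one [20]. We solve recurrence 3 in time $\tilde O(n^3+n^{c+a})$ when $g$ is jointly concave in all but $a$ of its arguments. This is nearly cubic for concave functions of three counts, and for functions of two counts that are concave in either one. We use "concave" in its analytic sense, so that the logarithm is concave; such energies are called convex in [6].

The algorithms eliminate the nodes in random order. While many nodes remain, the paths between them are short and have few possible count vectors. When the paths become long, few nodes remain. We then undo the elimination, passing back shrinking tables of partially evaluated energies. In this way we avoid storing a full table of counts for every pair of nodes.

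Several ingredients come from earlier work:

- Our divide and conquer order is Valiant's [15].
- Hitting long paths with random nodes is a technique of Ullman and Yannakakis [14] and Zwick [21]. See [16] for shortest paths with one count, the number of edges.
- A pass that halves one size and doubles another, followed by a transposed pass, appears in the power series algorithm of Kinoshita and Li [9].
- Dynamic programming on convex hulls is known as polytope propagation [12].

There are also related exact algebraic methods. With one count and known edge weights, recurrence 4 reduces to evaluating a polynomial at a matrix, which takes about $n^\omega$ operations [7]. Interpolating a second count costs another factor of $n$. For the related problem of the characteristic polynomial of a matrix with linear entries, Kaltofen and Villard [8] obtained an exponent of about 2.7.

We charge unit cost for exact arithmetic and for evaluating $g$ at an integer point. We let $\omega\ge2$ be any exponent achievable for matrix multiplication, such as 2.38. The notation $\tilde O$ hides powers of $\log n$, or of $\log(n/\varepsilon)$ for recurrence 4. The algorithms are Monte Carlo, and we make no claim about their behavior in floating point.

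## Separating the Weights from the Answers

We treat the two recurrences together by working in a commutative semiring. For recurrence 3, "sum" means minimum and "product" means addition. Write $D(\pi)$ for the product of the weights on $\pi$, and call $D(\pi)g(v(\pi))$ the *value* of $\pi$. An *offline instance* is one in which all edge weights are given in advance. By adding isolated nodes we assume that $n$ is a power of two.

**Lemma 1.** Either recurrence can be solved by solving in sequence $O((n/m)^2)$ offline instances on $m$ nodes, for each power of two $m\le n$, with $O(n^2\log n)$ additional operations.

**Proof:** For a single node the answer is $g(0)$. For a longer interval of nodes, first solve its two halves recursively. Each path from the left half to the right half has exactly one *crossing edge* from one half to the other.

We finish the remaining pairs by a procedure $\mathrm{Cross}(I,J)$, where $I$ and $J$ are equally long subintervals of the left and right halves. Two conditions hold when it is called.

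(a) The weight and answer are known for every pair with $\min I\le i\le j\le\max J$ that is not in $I\times J$.

(b) For each $(i,j)\in I\times J$, an accumulator holds the sum of the values of the paths from $i$ to $j$ whose crossing edge is not in $I\times J$.

Both conditions hold at the first call, where $I$ and $J$ are the whole halves and the accumulators are empty.

If $I=\{i\}$ and $J=\{j\}$, condition (a) lets us compute $D[i,j]$. We add the value of this one-edge path to the accumulator, which then holds the answer.

Otherwise split $I$ into halves $I_1<I_2$ and $J$ into halves $J_1<J_2$. Treat the four blocks in the order
$$I_2\times J_1,\quad I_1\times J_1,\quad I_2\times J_2,\quad I_1\times J_2.$$
For each block, solve the offline instance on $I\cup J$ whose edges are those inside $I$, those inside $J$, and those in the earlier blocks. Add its answers to the accumulators of the current block, and then call Cross on that block.

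If $(i,j)$ is in the current block, any pair of $I\times J$ nested within it is in the same block or an earlier one. This gives (a). A path from $i$ to $j$ whose crossing edge is in $I\times J$ stays within $I\cup J$. So the offline instance supplies exactly the missing paths, once each, which gives (b). Finally, there are at most $(n/m)^2$ calls with $|I|=m$. •

## Eliminating Nodes in Random Order

Consider an offline instance on $m=2^h\le n$ nodes. We represent a path by the monomial $D(\pi)x^{v(\pi)}$ in $c$ variables, and a set of paths by the sum of its monomials. A polynomial $f=\sum_\beta f_\beta x^\beta$ acts on a function $T$ of count vectors by

$$(f\circ T)(\alpha)=\sum_\beta f_\beta\,T(\alpha+\beta). \tag{5}$$

This action is additive in both arguments, and $(ff')\circ T=f\circ(f'\circ T)$. If $f$ represents all paths from $i$ to $j$, the answer we want is $(f\circ g)(0)$.

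Let $H_0$ be the set of all nodes. For $k<h$, let $H_{k+1}$ be a uniformly random half of $H_k$, and let $H_{h+1}$ be empty. For $0\le k\le h$ we define four matrices indexed by $H_k$. Their entries represent the following sets of paths in the original graph:

- $A_k$: paths having at least one edge and no interior node in $H_k$.
- $B_k$: paths having no node in $H_{k+1}$.
- $L_k$: paths whose last node, and no other, is in $H_{k+1}$.
- $R_k$: paths whose first node, and no other, is in $H_{k+1}$.

The matrix $A_0$ is the input. Let $P$ and $Q$ be the diagonal matrices selecting $H_{k+1}$ and $H_k\setminus H_{k+1}$. Cutting paths at their nodes in $H_k$ gives

$$
\begin{aligned}
B_k&=Q\prod_{t=0}^{h}\left(\mathrm{Id}+(QA_kQ)^{2^t}\right), & L_k&=P+B_kA_kP,\\
R_k&=P+PA_kB_k, & A_{k+1}&=PA_kL_k.
\end{aligned} \tag{6}
$$

The product over $t$ contains each power of $QA_kQ$ below $2^{h+1}$ exactly once, so no path is counted twice.

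Fix an integer $\lambda\ge1$, and put $r_k=2^{k+1}\lambda$ and $d_k=Kr_k$. The algorithm has two passes.

(1) For $k=0,\dots,h$, evaluate equations 6. After each multiplication, discard all monomials whose exponent is outside $[0,d_k]^c$. From now on, the names of the matrices refer to these truncated versions.

(2) For $k=h,\dots,0$ and $i,j\in H_k$, tabulate on the integer points of $[0,2d_k]^c$ the function

$$T_k[i,j]=B_k[i,j]\circ g+\sum_{p\in H_{k+1}}L_k[i,p]\circ\Big(\sum_{q\in H_{k+1}}R_k[q,j]\circ T_{k+1}[p,q]\Big). \tag{7}$$

The inner sum is tabulated once for each $(p,j)$, on $[0,3d_k]^c$. It needs $T_{k+1}$ only on $[0,4d_k]^c=[0,2d_{k+1}]^c$, where it is available. The output for $(i,j)$ is $T_0[i,j](0)$.

Call a path *good* if, for every $k\le h$, any $r_k$ consecutive nodes of the path include a node of $H_{k+1}$. Subpaths of a good path are good.

**Lemma 2.** Any fixed path is good with probability at least $1-n^2e^{-\lambda}$.

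**Proof:** The condition for $k=h$ is vacuous, since $r_h>m$. For $k<h$, the set $H_{k+1}$ is a uniformly random subset containing a fraction $2^{-k-1}$ of the nodes. It misses $r_k$ given nodes with probability at most $(1-2^{-k-1})^{r_k}\le e^{-\lambda}$. There are at most $n$ levels and at most $n$ runs of nodes per level. •

**Lemma 3.** For $i,j\in H_k$ we have
$$T_k[i,j](\alpha)=\sum_{\pi\in\Pi}D(\pi)\,g(\alpha+v(\pi)),$$
where $\Pi$ is a set of paths from $i$ to $j$ that contains all the good ones. The set $\Pi$ does not depend on $\alpha$, $D$ or $g$.

**Proof:** Expand equations 6 into one term per path. Truncation only deletes terms, and does so according to their count vectors. Hence each computed entry represents a subset of the paths in its definition.

We show by induction on $k$ that this subset contains the good paths. A path in the definition of $B_k$, $L_k$, $R_k$ or $A_{k+1}$ has no interior node in $H_{k+1}$. If it is good, it therefore has at most $r_k$ edges. Its count vector, and those of all its subpaths, then lie in $[0,d_k]^c$. Its pieces between consecutive nodes of $H_k$ are good, so they are present in $A_k$. Thus the path survives level $k$.

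Now use downward induction on $k$ in equation 7. A path either avoids $H_{k+1}$, or splits uniquely at its first node $p$ and last node $q$ in $H_{k+1}$. These cases correspond to the two terms of the equation. So each path occurs at most once, and a good path does occur, because its parts are good. •

Level $k$ uses $O(\log n)$ operations of the form of a matrix product. The matrices have order $m/2^k$, and their entries are tables of size $O((2^k\lambda)^c)$. We will bound the cost using

$$(m/r)^s\,r^t\le m^{\max(s,t)}\qquad\text{for }1\le r\le m. \tag{8}$$

**Theorem 1.** For any $g\ge0$ and $0<\varepsilon<1$, we can compute in $\tilde O(n^\omega+n^c)$ arithmetic operations numbers $\tilde Z[i,j]$ that, with probability at least $1-1/n$, satisfy
$$(1-\varepsilon)Z[i,j]\le\tilde Z[i,j]\le Z[i,j]\qquad\text{for all }i\le j.$$

**Proof:** Use Lemma 1, with fresh random choices for each offline instance.

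Over the reals, the action in equation 5 is a polynomial multiplication with one table reversed. So each matrix operation at level $k$ can be done by a fast Fourier transform of every entry, $O(d_k^c)$ ordinary matrix products, and inverse transforms. By inequality 8, an offline instance costs $\tilde O(\lambda^c(m^\omega+m^c))$. Since $\omega\ge2$, the total over all instances is $\tilde O(\lambda^c(n^\omega+n^c))$.

Put $\delta=\varepsilon/n$. Fix an offline instance, with the weights it actually receives, and a pair of its nodes. By Lemmas 2 and 3, the output is at most the correct sum, and the expected fraction lost is at most $n^2e^{-\lambda}$. By Markov's inequality, the fraction lost exceeds $\delta$ with probability at most $n^2e^{-\lambda}/\delta$. All instances together have $O(n^2\log n)$ pairs. So for a suitable $\lambda=O(\log(n/\varepsilon))$, with probability at least $1-1/n$ no output loses more than a fraction $\delta$.

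In that event, we claim that $\tilde Z[i,j]\ge(1-\delta)^{j-i}Z[i,j]$. This holds for $i=j$. By induction, the computed weight of an edge $(p,q)$ within $[i,j]$ is at least $(1-\delta)^{q-p-1}$ times its true weight. A path from $i$ to $j>i$ therefore keeps at least a fraction $(1-\delta)^{j-i-1}$ of its value. The offline computations lose at most one more factor $1-\delta$, which proves the claim.

Finally, $(1-\delta)^n\ge1-\varepsilon$. The upper bound follows from nonnegativity. •

## Concave Weight Functions

For recurrence 3 there is no Fourier transform, and multiplying two tables directly takes time quadratic in their size. We now use concavity to do the work of the transform.

A *table* is a function on the integer points of a box in $\mathbb R^s$, where $s$ is fixed and the coordinates are $O(d)$. The *envelope* $\check f(\gamma)$ of a table $f$ is the least value of $\sum\theta_if(\gamma_i)$ over convex combinations $\sum\theta_i\gamma_i=\gamma$ of its points. Put
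$$\mu_f(y)=\min_\gamma\,(f(\gamma)+y\cdot\gamma).$$
If all entries of $f$ are finite, then $\mu_{\check f}=\mu_f$, and linear programming duality gives

$$\check f(\gamma)=\max_{y\in\mathbb R^s}\,(\mu_f(y)-y\cdot\gamma). \tag{9}$$

We use two known results in fixed dimension.

(A) *Integer minimization* [17, Theorem 1]. Let $\phi$ be defined on the integer points of a ball of radius $\rho$. Suppose that $\phi(z)\ge\phi(x)$ whenever $z-x$ is a nonnegative combination of vectors $x-x'$ with $\phi(x')\le\phi(x)$. Then a minimizer can be found with $O(\log\rho)$ comparisons of values of $\phi$ and $\log^{O(1)}\rho$ other operations.

(B) *Parametric search* [5, 13]. Suppose that a concave function on $\mathbb R^s$ attains its maximum, and is evaluated in $t$ steps by an algorithm that uses its argument only to form and compare affine functions of it. Then its maximum and a maximizer can be found in $t^{O(1)}$ steps.

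Result (A) applies to a convex function on the integer points of a box. We rank outside points above all inside points, and among themselves by their $\ell_1$ distance to the box. The hypothesis follows from convexity of that distance when $x$ is outside, and from convexity of the function when $x$ and $z$ are both inside. The remaining case is immediate.

**Lemma 4.** A finite table $f$ can be preprocessed in time $\tilde O(d^s)$ so that $\mu_f(y)$, and the lexicographically first point attaining it, can be found in polylogarithmic time. A query uses $y$ only to form and compare affine functions.

**Proof:** Build a binary tree of boxes, always halving the first coordinate that takes more than one value. At each box, store the envelope of the restriction of $f$ to that box. Given this envelope, (A) evaluates $\mu$ for the box in polylogarithmic time, using $y$ in the stated way.

We compute the envelopes from the leaves upward. The function $\mu$ of a box is the minimum of those of its two children. So each entry of its envelope is found in polylogarithmic time by equation 9 and (B). This consults only the tables stored at the two children. There are $O(\log d)$ levels, each with $O(d^s)$ entries.

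To find the first minimizer, descend the tree, choosing the child with smaller $\mu(y)$ and preferring the lower half in a tie. •

**Lemma 5.** Let $f$ and $f'$ be tables on $[0,d]^s$, possibly with entries $+\infty$. The envelope of their product $F(\gamma)=\min_{\beta+\beta'=\gamma}(f(\beta)+f'(\beta'))$ can be tabulated in time $\tilde O(d^s)$.

**Proof:** If all entries are finite, then $\mu_F=\mu_f+\mu_{f'}$. We apply Lemma 4 to both tables, and then use equation 9 and (B) at each $\gamma$.

In general, let $W\ge1$ bound the absolute values of the finite entries, and put $\Delta=s!(2d)^s$. Replace $+\infty$ by $5\Delta W$. The finite entries of $F$ are unchanged, and its other entries become at least $4\Delta W$.

Each envelope value is attained by a combination of affinely independent integer points. By Cramer's rule, the nonzero coefficients of this combination are at least $1/\Delta$. If it uses a formerly infinite entry, its value therefore exceeds $2W$. If it does not, its value is at most $2W$. So we keep the computed values that are at most $2W$ and change the others to $+\infty$. •

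**Lemma 6.** Let $f$ be a table on $[0,d]^s$, and let $T$ be a table on $[0,d+d']^s$ that is the restriction of a finite concave function, where $d'=O(d)$. Then $(f\circ T)(\alpha)=\min_\beta(f(\beta)+T(\alpha+\beta))$ can be tabulated on $[0,d']^s$ in time $\tilde O(d^s)$.

**Proof:** We may assume that $f$ has a finite entry, and replace its infinite entries by a number too large to matter. Preprocess $f$ and $-T$ by Lemma 4.

The table $-T$ is its own envelope. So for each $\gamma$, a maximizer $y_\gamma$ in equation 9 for $-T$ satisfies

$$T(\gamma')\le T(\gamma)+y_\gamma\cdot(\gamma'-\gamma)\qquad\text{for all }\gamma'. \tag{10}$$

Find $y_\gamma$ by (B), and let $\beta_\gamma$ be the first minimizer of $f(\beta)+y_\gamma\cdot\beta$. Offer $f(\beta_\gamma)+T(\gamma)$ as a candidate for $\alpha=\gamma-\beta_\gamma$, if that point is in range. Each $\alpha$ keeps its least candidate.

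To prove this correct, fix $\alpha$. Let $\beta$ be the first minimizer of $f(\beta)+T(\alpha+\beta)$, and put $\gamma=\alpha+\beta$. Then
$$f(\beta_\gamma)+T(\alpha+\beta_\gamma)\le f(\beta_\gamma)+T(\gamma)+y_\gamma\cdot(\beta_\gamma-\beta)\le f(\beta)+T(\gamma).$$
By the choice of $\beta$, both inequalities are equalities. So $\beta$ and $\beta_\gamma$ each minimize both expressions. Each is the first minimizer of one of them, so $\beta=\beta_\gamma$, and the correct value is offered. •

For $s=1$, results (A) and (B) are not needed. Lemma 5 then amounts to merging two lists of slopes, and Lemma 6 follows from matrix searching [2].

Now designate $a$ of the counts as *free*. A *slice* of a function is obtained by fixing the free counts. We say that $g$ is *concave in the remaining counts* if every slice is the restriction of a finite concave function on the nonnegative orthant of $\mathbb R^{c-a}$. Different slices need not be related.

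**Lemma 7.** For such a $g$ and $\lambda=O(\log n)$, an offline instance of recurrence 3 on $m$ nodes can be processed in time $\tilde O(m^3+m^{c+a})$ so that each output is at least the true minimum and at most the value of every good path.

**Proof:** In the first pass, multiply two polynomials by applying Lemma 5 to every pair of slices. Put each result into the slice indexed by the sum of their free counts, taking entrywise minima.

In the second pass, apply Lemma 6 to every pair of slices needed in equation 5. The lemma applies because each function being acted on is either identically $+\infty$ or a finite minimum of functions $\alpha\mapsto z+g(\alpha+\beta)$. The slices of such a minimum are concave.

Either operation at level $k$ treats $O(d_k^{2a})$ pairs of slices, in total time $\tilde O(d_k^{c+a})$. (If $a=c$, the slices are single numbers.) The level performs $\tilde O((m/2^k)^3)$ such operations, so inequality 8 gives the time bound.

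Taking envelopes can only lower entries, and all our operations are monotone. By Lemma 3, each output is therefore at most the value of every good path.

For the other inequality, call $(\beta,z)$ *sound* for $(i,j)$ if there is a probability distribution on paths from $i$ to $j$ such that:

- every path has the same free counts as $\beta$;
- the mean count vector is $\beta$;
- the mean total edge weight is at most $z$.

Single edges and one-node paths give sound pairs. Soundness is preserved by concatenation and by convex combinations within a slice. Hence all finite entries of the first pass are sound. The second pass evaluates equation 7 exactly on these entries, so each finite output is $z+g(\beta)$ for a sound pair. By Jensen's inequality, this is at least the mean value of the paths in the distribution, and so at least the minimum. •

**Theorem 2.** If $g$ is concave in all but $a$ of its $c$ counts, recurrence 3 can be solved exactly, with probability at least $1-1/n$, in time $\tilde O(n^3+n^{c+a})$ and space $\tilde O(n^2+n^c)$.

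**Proof:** Combine Lemmas 1 and 7, with fresh random choices for each instance. Before making these choices, fix an optimal path for each pair of the instance that has a finite answer. There are $O(n^2\log n)$ such paths in all. By Lemma 2, a suitable $\lambda=O(\log n)$ makes them all good with probability at least $1-1/n$, and then every output is exact.

The time is $\sum_m(n/m)^2\,\tilde O(m^3+m^{c+a})=\tilde O(n^3+n^{c+a})$. Level $k$ of an instance stores $\tilde O((m/2^k)^2d_k^c)$ numbers, so inequality 8 gives the space bound. •

The free counts of an edge may also range over $\{-K,\dots,K\}$. In those coordinates we replace each interval $[0,d]$ by $[-d,d]$, and the proofs are unchanged. The theorem also covers a minimum of a constant number of functions $g$, each with its own choice of $a$ free counts, since we can compute one array for each.

With two concave counts the cost is concentrated in the first few levels, so faster min-plus products can be used there.

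**Corollary 1.** Suppose that $c=2$ and $g$ is jointly concave. If the finite values of $D$, and the values of $g$ at arguments of size $\tilde O(n)$, are polynomially bounded integers, the time in Theorem 2 can be reduced to $O(n^{2.9998})$.

**Proof:** By [3], min-plus products of order $m$ with polynomially bounded integer entries take time $O(m^{3-\delta})$, where $\delta=0.0005$. The instances with $m\le\sqrt n$ cost $\tilde O(n^{2.5})$ in total by Lemma 7.

For a larger instance, put $\theta=m^{\delta/(2+\delta)}$. At a level with $r=2^k\le\theta$, perform each matrix operation exactly by $\tilde O(r^4)$ integer min-plus products. This takes time $\tilde O(m^{3-\delta}r^{1+\delta})$. At the other levels proceed as in Lemma 7, in time $\tilde O(m^3/r)$. Both costs are $\tilde O(m^3/\theta)$, and $\delta/(2+\delta)>0.0002$.

When the second pass returns to the integer levels, round its tables up. Both inequalities of Lemma 7 persist, because the upper bounds supplied by good paths are integers. •

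## Loops of RNA

A secondary structure on $n$ bases is a set of disjoint, noncrossing pairs $(p,q)$. Each pair closes a loop. Read from left to right, the loop is a word whose letters are its unpaired bases and its branches, the latter being the pairs directly inside it.

We assume that loops are divided into a constant number of classes, each recognized by a fixed deterministic finite automaton. Each step of the automaton contributes a bounded count vector and an energy, both of which may depend on the state and the positions read. The energy of a loop of class $\tau$ is the sum of its step energies, a closing term $e_\tau(p,q)$, and $g_\tau$ of its total count vector. Step energies and closing terms are available in constant time and may be $+\infty$. The exterior loop has its own automaton, and the energy of a structure is the sum over its loops.

For example, the automaton for multiple loops checks that there are at least two branches, and counts unpaired bases and further branches. The one for interior loops checks that there is exactly one branch. It may count the lengths of the two sides or, for Theorem 2, their sum and their signed difference. Stacks, bulges and small loops with tabulated energies can be given their own classes.

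**Theorem 3.** In such a model with at most $c$ counts per class, each of the following can be computed with probability at least $1-1/n$.

(a) Given the Boltzmann factors, the partition function to relative error $\varepsilon$, and all base pair probabilities to additive error $\varepsilon$, in $\tilde O(n^\omega+n^c)$ arithmetic operations.

(b) A structure of minimum energy, in time $\tilde O(n^3+n^{c+a})$, provided that each $g_\tau$ is a minimum of $O(1)$ functions that are concave in all but $a$ counts.

**Proof:** Take a node $(x,\sigma)$ for each position $0\le x\le n$ and each state $\sigma$ of each automaton. Order the nodes by position. An unpaired base $x$ gives edges from position $x-1$ to position $x$, following the transitions. A branch $(p,q)$ gives edges from position $p-1$ to position $q$, with weight equal to the step energy plus
$$V[p,q]=\min_{\tau,\phi}\ \big(e_\tau(p,q)+E_\tau[(p,\sigma_\tau),(q-1,\phi)]\big).$$
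Here $\sigma_\tau$ is the initial state of class $\tau$, and $\phi$ ranges over its accepting states. The nodes on the right lie strictly between the ends of the edge. So this is recurrence 3 on $O(n)$ nodes. Each structure has exactly one derivation, so replacing energies by Boltzmann factors gives the partition function through recurrence 4. Theorems 1 and 2 now give the two values.

For the pair probabilities, multiply the factor corresponding to $V[p,q]$ by a variable $t_{pq}$. Once the random choices are fixed, the algorithm is an arithmetic circuit. By Lemmas 1 and 3, it sums the weights of a subset of the structures, each once. All partial derivatives of a circuit can be computed with a constant factor more operations [4]. At $t=1$, these derivatives give the pair probabilities conditioned on that subset. The subset has probability at least $1-\varepsilon$, so conditioning changes each probability by at most $\varepsilon$.

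To recover an optimal structure, record with each answer the vector $\beta$ of the sound pair $(\beta,z)$ that attains it. To expand a loop, take a slope $y$ satisfying inequality 10 at $\beta$ for the appropriate slice of $g$. All slices can be preprocessed for this purpose in time $\tilde O(n^c)$. Among paths with the free counts of $\beta$, find one minimizing its weight plus $y$ times its remaining counts. By soundness and inequality 10, its value is at most $z+g(\beta)$, so it is optimal.

If that path has $t$ edges, a dynamic program over nodes and free counts finds it in time $O(n^2(t+1)^a)$. (We double the range of free counts until the known optimum is reached.) The numbers $t+1$ sum to $O(n)$ over the loops of a structure. The total time is thus $O(n^3+n^{2+a})$, which is within the bound because $a\ge2$ implies $c\ge2$. •

The energy in equation 2 is not jointly concave, but it has the form required in part (b).

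**Lemma 8.** For $0<\kappa\le8$, the function $g(u,b)=\ln((u+b)^{6/5}+\kappa b^{6/5})$ on $u\ge0$, $b>0$ is the minimum of a function concave in $u$ and a function concave in $b$.

**Proof:** We show that the tangent to $g$ in the $u$ direction at any point with $u\ge5b$ lies above $g$ along its whole line in the domain. We show the same for the $b$ direction at any point with $u\le5b$.

Move from $(u,b)$ by changing one variable. Let $x_1,x_2\ge-1$ be the relative changes in $u+b$ and in $b$. Let $w_1,w_2$ be the shares of the two terms inside the logarithm at the starting point, so that $w_1+w_2=1$. Put
$$\bar x=w_1x_1+w_2x_2,\qquad S=w_1x_1^2+w_2x_2^2.$$
The tangent rises by $z=6\bar x/5\ge-6/5$.

Since $(1+x)^{6/5}\le(1+x)(1+x/5)$, the argument of the logarithm is multiplied by at most $1+z+S/5$. Also
$$e^z\ge1+z+z^2/2+z^3/6\ge1+z+0.3z^2=1+z+0.432\,\bar x^2.$$
So it is enough to show that $S\le2.16\,\bar x^2$.

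Suppose that $u\ge5b$ and we change $u$. Then $x_2=0$, and $w_1\ge1/2$ because $6^{6/5}>8$. Hence $S=\bar x^2/w_1\le2\bar x^2$.

Suppose that $u\le5b$ and we change $b$. Then $x_2$ lies between $x_1$ and $6x_1$, so $(x_i-x_1)(x_i-6x_1)\le0$ for $i=1,2$. Averaging gives
$$S\le7x_1\bar x-6x_1^2\le\tfrac{49}{24}\,\bar x^2\le2.16\,\bar x^2.$$

Let $g_1$ equal $g$ for $u\ge5b$, and continue it to smaller $u$ along the tangent at $u=5b$. Let $g_2$ equal $g$ for $b\ge u/5$, and continue it to smaller $b$ along the tangent at $b=u/5$. By what we have shown, $g_1$ is concave in $u$, $g_2$ is concave in $b$, and both are at least $g$. At every point one of them equals $g$. •

**Corollary 2.** Suppose that multiple loops have the energy in equation 2. Suppose also that every other class has an arbitrary function of one count, or a function of two counts that is concave in one of them. Then a minimum energy structure can be found with high probability in time $\tilde O(n^3)$.

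**Proof:** Apply Lemma 8 and Theorem 3(b) with $c=2$ and $a=1$, using the counts $u$ and $b-3$ for multiple loops. •

## Limits of the Speedup

For recurrence 1, convexity and concavity are both enough for a nearly quadratic algorithm. For recurrence 3 they behave differently. Recall that the *min-plus convolution* of two sequences is $F(z)=\min_{x+y=z}(f(x)+f'(y))$. A truly subquadratic algorithm for it follows from [3] for polynomially bounded integers, but its exponent is very close to 2.

**Theorem 4.** (a) Any bounded-error algorithm for recurrence 3 with concave $g$ must evaluate $g$ at $\Omega(n^c)$ points in the worst case. The same holds for approximating recurrence 4.

(b) If recurrence 3 with $c=2$ and convex quadratic $g$ can be solved in time $O(n^\gamma)$, where $\gamma\ge2$, then min-plus convolution of length $N$ can be computed in time $O(N^{\gamma/2})$.

**Proof:** A *chain of type $i$* is a path whose edges have weight zero and add one to count $i$. We join chains by edges with count vector zero. All other edges are absent.

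(a) Take chains of types $1,\dots,c$, each with $m=\Theta(n)$ nodes, followed by a final node. From the node $x$ steps along each chain, add an edge of weight $x^2$ to the start of the next chain, or to the final node. For every $\alpha\in\{0,\dots,m-1\}^c$, there is one path from the first node to the last with count vector $\alpha$, and its weight is $\|\alpha\|^2$.

With $g(\alpha)=-\|\alpha\|^2$, the answer is zero. Now take the minimum of $g$ and its tangent plane at any one of these vectors, lowered by $1/2$. This function is concave, differs from $g$ at only that integer point, and makes the answer $-1/2$. Detecting such a point takes $\Omega(m^c)$ evaluations.

For recurrence 4, give the same edges weight one, and compare $g=0$ with the indicator function of a single vector.

(b) Let $m=\lceil\sqrt N\rceil$, and pad the sequences to length $m^2$ with large numbers. Write each index as two digits in base $m$. It suffices to compute the two-dimensional convolution of the resulting $m\times m$ tables $f$ and $f'$, since each required value is the minimum of at most two of its entries.

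For $f$, take a chain of type 1 followed by a chain of type 2, each with $m$ nodes. Add an edge of weight $f(x_1,x_2)$ from the node $x_1$ steps along the first chain to the node $x_2$ steps before the end of the second. The paths through this gadget have count vector $x$ and weight $f(x)$, one for each $x$. Build the same gadget for $f'$.

Join in series a chain of type 1 with $2m-1$ nodes, the two gadgets, and a chain of type 2 with $2m-1$ nodes. Put
$$g(\alpha)=M\,\|\alpha-(2m-2,\,2m-2)\|^2,$$
where $M$ exceeds four times the absolute value of every table entry.

Let $i$ be $s$ steps before the end of the first chain, and let $j$ be $t$ steps along the last. Paths from $i$ to $j$ have count vectors $(s,t)+x+y$ and weights $f(x)+f'(y)$. Some of these paths have $g=0$, and by the choice of $M$ an optimal one does. Hence $E[i,j]$ is the convolution at $(2m-2-s,\,2m-2-t)$. The graph has $O(\sqrt N)$ nodes. •
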